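\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Exact convergence rates for centered and uniform kernel random forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 62G05; Secondary: 62G20, 60F10}
\keywords{Nonparametric regression, kernel random forests, sharp rates}

\begin{document}

\begin{abstract}
We determine, up to constant factors, the best pointwise mean squared error over
Lipschitz functions of the centered and the uniform kernel random forest (KeRF).
In every dimension the rates are polynomially faster than those stated by
Iakovidis and Arcozzi, and no choice of tree depth does better. For the uniform
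KeRF the exponent is asymptotic to $4/(3d)$, against the previous
$2/(3d\log 2)$, and the rate changes form at $d=15$. We also find an explicit
formula for the true proximity kernel of the uniform forest, which earlier work
replaced by a translation invariant substitute, and we obtain the exact rate of
the corresponding estimator at interior points. In high dimension it is the
fastest of the three.
\end{abstract}

\maketitle

\section{Introduction}

A random forest \cite{BR} predicts by combining many randomized regression
trees. Much of the theory deals with trees grown without looking at the data.
The two basic models are the centered forest, which cuts cells at midpoints, and
the uniform forest \cite{BDL}, which cuts them at uniformly distributed points.

For the centered forest, with $n$ observations of a Lipschitz function of $d$
variables, Biau \cite{Bia} obtained a rate of convergence and Klusowski
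\cite{Klu} sharpened it. The bias of the uniform forest was analyzed by Arlot
and Genuer \cite{AG}. More recently, Bettinger, Portier and Saumard \cite{BPS}
gave almost sure bounds for single trees of both kinds, and Mahler \cite{Mah}
gave lower bounds for averages of uniform trees. The minimax rate
$n^{-2/(d+2)}$ \cite{Sto} can be reached with other splitting rules
\cite{MGS,NRT}.

Scornet \cite{S} proposed to pool the observations in the cells of all trees
before averaging. The result is a kernel estimator, called KeRF. He bounded its
mean squared error by $n^{-1/(3+d\log2)}(\log n)^2$ in the centered case and by
$n^{-2/(6+3d\log2)}(\log n)^2$ in the uniform case. Iakovidis and Arcozzi
\cite[Theorems 1 and 2]{IA} lowered these bounds to
\begin{equation}\label{old}
n^{-\frac1{1+d\log2}}\log n\qquad\text{and}\qquad
n^{-\frac1{1+\frac32d\log2}}\log n ,
\end{equation}
which are the best we know of for these estimators. For trees with about $n$
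leaves, the centered KeRF was studied in \cite{ABS,IA2}. It is asked in
\cite[Section 5]{IA2} whether the rate found there can be improved, and the
convergence of the uniform KeRF at that depth is left open in
\cite[Section 4]{IA}.

In this paper we replace \eqref{old} by two-sided estimates. Let $R_{n,k}(x)$ be
the mean squared error at $x$ of an infinite KeRF of depth $k$, maximized over a
ball of Lipschitz functions. We assume only that the design density is bounded
above and below, and that the noise has finite positive variance (see Section
\ref{sec:not}). Put
\[
b_\lambda=-2\log\Bigl(1-\frac1{(\lambda+2)d}\Bigr),\qquad\lambda=0,1,2 .
\]

\begin{theorem}\label{thm:cen}
For all $n,k\ge1$ and $x\in[0,1]^d$, the centered KeRF satisfies
\begin{equation}\label{cen}
R^{Cen}_{n,k}(x)\asymp\Bigl(1-\frac1{2d}\Bigr)^{2k}
+\min\Bigl\{1,\frac{2^k}{n\,k^{(d-1)/2}}\Bigr\}.
\end{equation}
With $\alpha_0=b_0/(b_0+\log2)$ and $\gamma_0=(d-1)/2$, we have for $n\ge3$
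\[
\inf_{k\ge1}R^{Cen}_{n,k}(x)\asymp\bigl(n(\log n)^{\gamma_0}\bigr)^{-\alpha_0}.
\]
\end{theorem}

The uniform case is our main result. For $\lambda=1,2$ define
\begin{equation}\label{alpha}
\Lambda_\lambda(q)=q\log\frac{(\lambda+1)q}{\lambda q+1},\qquad
\alpha_\lambda=\max_{1\le q\le2}
\frac{(q-1)\,b_\lambda}{b_\lambda+\Lambda_\lambda(q)} .
\end{equation}
The maximum is attained at a unique $p_\lambda\in(1,2]$. Let
\[
\gamma_\lambda=\frac d2\quad\text{if }p_\lambda=2,\qquad
\gamma_\lambda=\frac d2+\frac1{2(p_\lambda-1)}\quad\text{if }p_\lambda<2 .
\]

\begin{theorem}\label{thm:un}
For all $n\ge3$ and $x\in[0,1]^d$, the uniform KeRF of \cite{S,IA} satisfies
\[
\inf_{k\ge1}R^{Un}_{n,k}(x)\asymp\bigl(n(\log n)^{\gamma_1}\bigr)^{-\alpha_1}.
\]
If $d\le14$, then $p_1=2$ and $\alpha_1=b_1/(b_1+\log\frac{16}9)$. If $d\ge15$,
then $p_1<2$ and $\alpha_1$ is strictly larger than this value. Moreover,
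$d\alpha_1\to4/3$ as $d\to\infty$.
\end{theorem}

The estimator in Theorem \ref{thm:un} uses a translation invariant substitute
for the proximity kernel of the uniform forest. We call the estimator built on
the true kernel the \emph{exact uniform KeRF}.

\begin{theorem}\label{thm:ex}
Fix $\kappa\in(0,\frac12]$. For all $n\ge3$ and $x\in[\kappa,1-\kappa]^d$, the
exact uniform KeRF satisfies
\[
\inf_{k\ge1}R^{Ex}_{n,k}(x)\asymp\bigl(n(\log n)^{\gamma_2}\bigr)^{-\alpha_2}.
\]
If $d\le28$, then $p_2=2$ and $\alpha_2=b_2/(b_2+\log\frac{36}{25})$. If
$d\ge29$, then $p_2<2$ and $\alpha_2$ is strictly larger than this value.
Moreover, $d\alpha_2\to3/2$ as $d\to\infty$.
\end{theorem}

In all three theorems the rate is attained at the depth $\lceil k_*\rceil$, where
\begin{equation}\label{kstar}
k_*=\frac{\alpha_\lambda}{b_\lambda}\log\bigl(n(\log n)^{\gamma_\lambda}\bigr).
\end{equation}

Let us say what is inherited from earlier work. The upper bounds
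$(1-\frac1{2d})^k$ and $(1-\frac1{3d})^k$ for the bias are due to Scornet
\cite{S}. The rate in Theorem \ref{thm:cen} has the form of Klusowski's upper
bound for the ordinary centered forest. Its exponent is also implicit in the
proof in \cite{IA}, before a logarithm is linearized, but there it comes with a
logarithmic loss instead of a gain. The new parts of Theorem \ref{thm:cen} are
thus the exact logarithmic factor and the lower bound at every depth.

In the uniform case the argument of \cite{IA} bounds the variance by $2^k/n$ up
to logarithms, so it cannot give an exponent above $b_1/(b_1+\log2)$. We show
that this variance bound is too large by a factor exponential in $k$. The second
moment of the kernel gives $(16/9)^k/n$. For $d\ge15$ even this is too large at
the optimal depth. The second moment is then produced by rare observations very
close to $x$, whose influence is capped because the weights sum to one, and a
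moment of order $p_1<2$ takes over. A similar effect is known for sums of random
exponentials \cite{BBM}.

Section \ref{sec:not} fixes the notation and Section \ref{sec:proofs} contains
the proofs. In Section \ref{sec:comp} we compare the rates and answer the two
questions about trees with $n$ leaves. In the last section we compute the
proximity kernel of the uniform forest.

\section{Notation}\label{sec:not}

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)$ with
$Y=m(X)+\epsilon$. The law of $(X,\epsilon)$ is fixed. The vector $X$ has a
density $f$ on $[0,1]^d$ with $0<f_-\le f\le f_+<\infty$, and
\[
\E[\epsilon\mid X]=0,\qquad\E[\epsilon^2\mid X]=\sigma^2\in(0,\infty).
\]
This includes the uniform design and Gaussian noise of \cite{S,IA}. We write
$\|x\|=\sum_j|x_j|$. For $L>0$, let $\mathcal M_L$ be the class of functions with
$|m|\le L$ and $|m(x)-m(z)|\le L\|x-z\|$. Every Lipschitz function on the cube
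belongs to some $\mathcal M_L$.

Absolute values, powers, logarithms, products and inequalities of vectors are
taken coordinatewise, and $e_1,\dots,e_d$ is the standard basis. The positive
constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on
$d,L,\sigma,f_\pm$ and, for the exact uniform KeRF, on $\kappa$.

\subsection{The random forest algorithm}
A tree of depth $k$ is obtained from $[0,1]^d$ by $k$ rounds of splitting. In
each round every cell independently draws a coordinate, uniformly from
$\{1,\dots,d\}$, and the corresponding side is cut in two. The cut is at the
midpoint in a centered tree and at a uniform point in a uniform tree. Let $N_j$
be the number of cuts in coordinate $j$ along the branch containing $x$. Then
$N=(N_1,\dots,N_d)$ is multinomial:
\[
\PP(N=l)=\frac{k!}{l_1!\cdots l_d!}\,d^{-k},\qquad
l\in\mathbb Z_{\ge0}^d,\quad\|l\|=k .
\]

\subsection{The KeRF algorithm}
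The proximity kernel $K_k(x,z)$ is the probability that $x$ and $z$ lie in the
same leaf. By \cite[Propositions 1 and 2]{S}, the KeRF with infinitely many trees
is the following estimator.

\begin{definition}\label{def}
The estimator associated with a kernel $K_k$, and its risk, are
\begin{gather*}
\tilde m_{\infty,n}(x)=\sum_{i=1}^nw_iY_i,\qquad
w_i=\frac{K_k(x,X_i)}{\sum_{j=1}^nK_k(x,X_j)},\\
R_{n,k}(x)=\sup_{m\in\mathcal M_L}\E\bigl(\tilde m_{\infty,n}(x)-m(x)\bigr)^2 ,
\end{gather*}
where $0/0=0$ and the depth $k$ is not random.
\end{definition}

\subsection{The centered and the uniform kernels}
Let $A_l=A_l(x)$ be the dyadic box with sides $2^{-l_1},\dots,2^{-l_d}$ that
contains $x$, with cut points always assigned to the lower half. The centered
kernel is \cite[Proposition 5]{S}
\[
K^{Cen}_k(x,z)=\sum_{\|l\|=k}\PP(N=l)\,\one_{A_l}(z).
\]
Let $K^{Ex}_k$ be the proximity kernel of the uniform forest. By
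\cite[Proposition 6]{S}, for $y\in(0,1]^d$,
\begin{equation}\label{Phi}
\Phi_k(y):=K_k^{Ex}(0,y)=\sum_{\|l\|=k}\PP(N=l)\prod_{j=1}^d
\PP\bigl(\mathrm{Poisson}(-\log y_j)\ge l_j\bigr).
\end{equation}
This function is nonincreasing in each coordinate. The uniform KeRF of
\cite{S,IA} uses the kernel $K^{Un}_k(x,z)=\Phi_k(|z-x|)$ in Definition \ref{def}.

\section{Proofs of the main theorems}\label{sec:proofs}

We begin with three lemmas that hold for any bounded nonnegative kernel. Fix $x$,
write $K(z)=K_k(x,z)$ and $R=R_{n,k}(x)$, and suppose that $\E K(X)>0$. Given
$X_1,\dots,X_n$, the mean squared error is
\begin{equation}\label{cond}
\Bigl(\sum_iw_im(X_i)-m(x)\Bigr)^2+\sigma^2\sum_iw_i^2\le4L^2+\sigma^2 .
\end{equation}
Taking $m\equiv L$ also gives $R\ge\min\{L^2,\sigma^2/n\}$. So it is enough to
prove the rates for large $n$. Let $W=K(X)/\E K(X)$, let $W_i$ be the same
variable computed from $X_i$, and put
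\begin{gather*}
\beta=\max_j\E\bigl[W\,|(X-x)_j|\bigr],\\
\tau=\E\bigl[W\min\{1,W/n\}\bigr],\qquad v=n\,\E\bigl[\min\{1,W/n\}^2\bigr].
\end{gather*}

\begin{lemma}\label{lem:up}
$R\lesssim\beta^2+\tau$.
\end{lemma}

\begin{proof}
By \eqref{cond} we may assume $\tau\le1/4$. Let $\bar W_i=\min\{W_i,n\}$. Then
$\E\bar W_i\ge1-\tau$, $\E\bar W_i^2\le n\tau$ and $n\PP(W>n)\le\tau$. By
Chebyshev's inequality and a union bound, the event
\[
\Bigl\{\sum_i\bar W_i\ge n/2\Bigr\}\cap\Bigl\{\max_iW_i\le n\Bigr\}
\]
fails with probability at most $17\tau$. Its complement therefore contributes at
most $17(4L^2+\sigma^2)\tau$ to the risk. On the event itself, the left side of
\eqref{cond} is at most
\[
\frac{4L^2}{n^2}\Bigl(\sum_i\bar W_i\|X_i-x\|\Bigr)^2
+\frac{4\sigma^2}{n^2}\sum_i\bar W_i^2 ,
\]
whose expectation is at most $4L^2d^2(\beta^2+\tau)+4\sigma^2\tau$.
\end{proof}

\begin{lemma}\label{lem:low}
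We have $R\ge\sigma^2v/4$ and $R\ge L^2(\beta-\tau)_+^2$. In particular, if
$\tau\lesssim v$, then $R\asymp\beta^2+\tau\asymp\beta^2+v$.
\end{lemma}

\begin{proof}
Since $\E\sum_{i\ge2}W_i\le n$, Jensen's inequality gives
\[
\E[w_1\mid X_1]\ge\frac{W_1}{W_1+n}\ge\frac12\min\{1,W_1/n\}.
\]
Hence $\E\sum_iw_i^2\ge v/4$, which proves the first bound. For the second, take
$m(z)=L|z_j-x_j|$, where $j$ attains the maximum in $\beta$. Then $m(x)=0$ and
\[
\E\tilde m_{\infty,n}(x)\ge L\,\E\Bigl[\frac{nW}{W+n}\,|(X-x)_j|\Bigr]
\ge L(\beta-\tau),
\]
because $nW/(W+n)\ge W-W\min\{1,W/n\}$. The last claim follows from Lemma
\ref{lem:up}, from $v\le\tau\le1$, and from
$\beta^2\le2(\beta-\tau)_+^2+2\tau^2$.
\end{proof}

For very deep trees, $\sum_iW_i$ is usually far below its mean and Lemma
\ref{lem:low} is too weak. We then use the next bound.

\begin{lemma}\label{lem:deep}
Let $Q,B\subseteq[0,1]^d$ be measurable, with $K\ge s>0$ almost everywhere on
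$Q$ and $\zeta:=1-e^{-n\PP(X\in Q)}>0$. If
$n\E[K(X)\one_{X\notin B}]\le\zeta s/8$, then
\[
R\ge\frac{\sigma^2\zeta^2}{32\,n\PP(X\in B)} .
\]
\end{lemma}

\begin{proof}
With probability at least $\zeta$, some $X_i$ lies in $Q$, and then
$\sum_iK(X_i)\ge s$. By Markov's inequality, each of the bounds
\[
\sum_{i:X_i\notin B}K(X_i)\le\frac s2,\qquad
\#\{i:X_i\in B\}\le\frac{4n\PP(X\in B)}\zeta
\]
fails with probability at most $\zeta/4$. All three statements thus hold with
probability at least $\zeta/2$. In that case $\sum_{X_i\in B}w_i\ge1/2$, and the
Cauchy--Schwarz inequality gives $\sum_iw_i^2\ge\zeta/(16n\PP(X\in B))$.
\end{proof}

\subsection{The centered KeRF}

\begin{proof}[Proof of Theorem \ref{thm:cen}]
Put $\nu=2^k/(nk^{(d-1)/2})$ and
\[
\mathcal L(r)=\bigl\{l\in\mathbb Z^d_{\ge0}:\ \|l\|=k,\
\max_j|l_j-k/d|\le r\bigr\}.
\]
This set has $\lesssim r^{d-1}$ elements for $r\ge1$, and $\asymp r^{d-1}$
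elements for $1\le r\le k$. Stirling's formula and the inequality
$\sum_jl_j\log(dl_j/k)\le\frac dk\sum_j(l_j-k/d)^2$ give
\begin{equation}\label{multi}
k^{-(d-1)/2}e^{-d^2r^2/k}\lesssim\PP(N=l)\lesssim k^{-(d-1)/2},
\qquad l\in\mathcal L(r).
\end{equation}
The upper bound holds for every $l$, since $\PP(N=l)$ is largest when the $l_j$
differ by at most one. Note also that, for $\|l\|=k$, the sets
$A_l^\circ=A_l\setminus\bigcup_jA_{l+e_j}$ are disjoint and have volume
$2^{-k-d}$.

We have $\E K(X)\asymp2^{-k}$ and $\int_{A_l}|z_j-x_j|\,dz\asymp2^{-k-l_j}$, so
\[
\beta\asymp\E2^{-N_1}=\Bigl(1-\frac1{2d}\Bigr)^k .
\]
For the second moment we use the overlap of two cells, as in \cite{Klu} (see also
\cite{ABS}). The box $A_l\cap A_{l'}$ has volume $2^{-k-\|l-l'\|/2}$. Hence, by
\eqref{multi},
\[
\tau\le\frac{\E W^2}n\lesssim\frac{2^k}n\sum_l\PP(N=l)\sum_{l'}\PP(N=l')\,
2^{-\|l-l'\|/2}\lesssim\nu .
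\]

\emph{The case $\nu\le1$.} On the union of the $A_l^\circ$ with
$l\in\mathcal L(\sqrt k)$ we have $W/n\gtrsim\nu$. This union has probability
$\gtrsim1/(n\nu)$. Thus $v\gtrsim\nu\gtrsim\tau$, and Lemma \ref{lem:low} gives
\eqref{cen}.

\emph{The case $\nu>1$.} By \eqref{cond}, we only have to show that $R\gtrsim1$.
Suppose first that $2^k/n\ge k^{d-1}$, which always holds if $d=1$. Then
$\PP(K(X)>0)\lesssim k^{d-1}2^{-k}\le1/n$. Moreover $\PP(K(X)>0)\le1-c$, because
$K$ vanishes outside $\bigcup_jA_{e_j}$. So all the weights vanish with
probability $\gtrsim1$, and the choice $m\equiv L$ gives $R\gtrsim1$.

Otherwise $r=(2^k/n)^{1/(d-1)}$ lies between $\sqrt k$ and $k$. For $M\ge1$ let
\[
Q=\bigcup_{l\in\mathcal L(r)}A_l^\circ,\qquad
B=\bigcup_{l\in\mathcal L(Mr)}A_l,\qquad s=c\,k^{-(d-1)/2}e^{-d^2r^2/k}.
\]
Then $K\ge s$ on $Q$, $n\PP(X\in Q)\gtrsim1$ and $n\PP(X\in B)\lesssim M^{d-1}$.
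By Hoeffding's inequality,
\[
n\E[K(X)\one_{X\notin B}]\lesssim n2^{-k}\,\PP\bigl(N\notin\mathcal L(Mr)\bigr)
\le2d\,k^{-(d-1)/2}e^{-2M^2r^2/k}.
\]
Since $r^2\ge k$, Lemma \ref{lem:deep} applies when $M$ is a large enough
constant. It gives $R\gtrsim1$, and \eqref{cen} is proved.

Finally, let $n$ be large and take $\lambda=0$ in \eqref{kstar}. At
$k=\lceil k_*\rceil$ both terms in \eqref{cen} have order
$e^{-b_0k_*}=(n(\log n)^{\gamma_0})^{-\alpha_0}$. The first term decreases with
$k$, and the second is nondecreasing for $k\ge d$. This gives the infimum.
\end{proof}

\subsection{The uniform KeRF}
We treat Theorems \ref{thm:un} and \ref{thm:ex} together, with $\lambda=1$ for
$K^{Un}_k$ and $\lambda=2$ for $K^{Ex}_k$. We drop the index $\lambda$ and write
$a=1/\lambda$. The proof uses a single property of the kernel. There is a vector
$\delta$ with all $|\delta_j|\ge c$ and $x+\delta\,[0,1]^d\subseteq[0,1]^d$ such
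that
\begin{equation}\label{sand}
K(z)\le\Phi_k\bigl(|z-x|^\lambda\bigr),\qquad
K(x+\delta y)\ge2^{-d}\,\Phi_k(y^\lambda)
\end{equation}
for almost all $z,y\in[0,1]^d$. For $K^{Un}_k$ this holds with
$\delta_j=\pm\frac12$, by the monotonicity of $\Phi_k$. For $K^{Ex}_k$ it is
Corollary \ref{cor:sand}, whose proof is independent of this section.

Let $E_i$ be standard exponential variables and let $J_i$ be uniform on
$\{1,\dots,d\}$, all independent. Define
\[
S=\sum_{i=1}^kE_i\,e_{J_i},\qquad F(t)=\PP(S\le t).
\]
Given the $J_i$, the coordinates of $S$ are independent Gamma variables. Hence
\eqref{Phi} says that $\Phi_k(y)=F(-\log y)$. Let $U$ be uniform on $[0,1]^d$ and
put $T=-\lambda\log U$. Then $T$ has density $a^de^{-a\|t\|}$ on $[0,\infty)^d$,
and $\Phi_k(U^\lambda)=F(T)$. Integrating first in $U$, we find
\begin{align*}
\E F(T)&=\E e^{-a\|S\|}=(1+a)^{-k},\\
\E[F(T)U_j]&=\tfrac12\E e^{-a\|S\|-aS_j}
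=\tfrac12(1+a)^{-k}\Bigl(1-\frac1{(\lambda+2)d}\Bigr)^k .
\end{align*}
The vector $|X-x|$ has density at most $2^df_+$. So \eqref{sand} gives, for every
$\psi\ge0$ that is nondecreasing in both arguments,
\[
\E\psi\bigl(2^{-d}F(T),cU_j\bigr)\lesssim\E\psi\bigl(K(X),|(X-x)_j|\bigr)
\lesssim\E\psi\bigl(F(T),U_j\bigr).
\]
In particular $\E K(X)\asymp(1+a)^{-k}$. With $W^\circ=(1+a)^kF(T)$, it follows
that
\begin{equation}\label{model}
\begin{gathered}
\beta^2\asymp e^{-bk},\\
\tau\asymp\E\bigl[W^\circ\min\{1,W^\circ/n\}\bigr],\qquad
v\asymp n\,\E\bigl[\min\{1,W^\circ/n\}^2\bigr].
\end{gathered}
\end{equation}

We estimate $F$ by exponential tilting, in the manner of Bahadur and Ranga Rao
\cite{BRR}. For $\theta\in[\frac14,1]$ let $S'=S/(1+\theta)$ and $Z=S'+\xi$,
where $\xi$ is independent of $S$ and has independent exponential coordinates of
rate $\theta$. Let $g$ be the density of $Z$.

\begin{lemma}\label{lem:tilt}
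For $t\ge0$,
\begin{equation}\label{tilt}
F(t)=\theta^{-d}(1+\theta)^{-k}e^{\theta\|t\|}g(t).
\end{equation}
The following bounds hold uniformly in $\theta\in[\frac14,1]$.
\begin{enumerate}
\item[(i)] $g\lesssim k^{-d/2}$, and the density of $\|Z\|$ is
$\lesssim k^{-1/2}$.
\item[(ii)] If $k\ge C$ and $0\le\frac k{1+\theta}-r\le\sqrt k$, then
$\{t\ge0:\ r\le\|t\|<r+1,\ g(t)\ge ck^{-d/2}\}$ has volume
$\gtrsim k^{(d-1)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Changing the rate of each $E_i$ from $1$ to $1+\theta$ gives
\[
F(t)=(1+\theta)^{-k}\E\bigl[e^{\theta\|S'\|}\one_{S'\le t}\bigr].
\]
Since $g(t)=\theta^d\E[e^{-\theta\|t-S'\|}\one_{S'\le t}]$, this is \eqref{tilt}.

(i) We use Esseen's smoothing argument \cite{Ess}. One step of $S$ has
characteristic function $\varphi(\omega)=\frac1d\sum_j(1-i\omega_j)^{-1}$, and
$|\varphi(\omega)|\le1-\|\omega\|_2^2/(4d)$ on $[-1,1]^d$. The function
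\[
\prod_j\Bigl(\frac{\sin(y_j/2)}{y_j/2}\Bigr)^2
=\int_{[-1,1]^d}e^{i\omega\cdot y}\prod_j(1-|\omega_j|)\,d\omega
\]
is nonnegative, and it is bounded below by a positive constant on $[0,1]^d$.
Evaluating it at $y=S-t$ and taking expectations, we get for every
$t\in\mathbb R^d$
\[
\PP\bigl(S\in t+[0,1]^d\bigr)\lesssim\int_{[-1,1]^d}|\varphi|^k\lesssim k^{-d/2}.
\]
The same bound then holds for $S'$, and
\[
g(t)\le\sum_{l\in\mathbb Z^d_{\ge0}}e^{-\theta\|l\|}\,
\PP\bigl(t-S'\in l+[0,1]^d\bigr)\lesssim k^{-d/2}.
\]
The second claim holds because $\|S\|$ is a Gamma variable of shape $k$, whose
density is $\lesssim k^{-1/2}$.

(ii) Let $\bar e=(\frac1d,\dots,\frac1d)$. The vector $(E_i/\|S\|)_{i\le k}$ is
uniform on the simplex and independent of $\|S\|$. Therefore $S/\|S\|$ is
independent of $\|S\|$, and
\[
\E\bigl\|S/\|S\|-\bar e\bigr\|_2^2\le k\,\E\bigl(E_1/\|S\|\bigr)^2=\frac2{k+1}.
\]
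The three events
\[
\bigl\|S/\|S\|-\bar e\bigr\|_2\le2/\sqrt k,\qquad\|\xi\|<\tfrac12,\qquad
r\le\|S'\|<r+\tfrac12
\]
are independent. Their probabilities are at least $\frac12$, $c$ and
$ck^{-1/2}$, the last by Stirling's formula for the Gamma density. On their
intersection $Z$ lies in
\[
D=\bigl\{t\ge0:\ r\le\|t\|<r+1,\ \|t-r\bar e\|_2\le4\sqrt k\bigr\}.
\]
Thus $\int_Dg\gtrsim k^{-1/2}$, while $D$ has volume $\lesssim k^{(d-1)/2}$. For
small $c$, the part of $D$ where $g<ck^{-d/2}$ carries at most half of this
integral. By (i), the rest has volume $\gtrsim k^{-1/2}k^{d/2}$.
\end{proof}

Differentiating \eqref{alpha} gives
\begin{equation}\label{der}
\Lambda'(q)=\frac{\Lambda(q)}q+\frac1{\lambda q+1},\qquad
\Lambda''(q)=\frac1{q(\lambda q+1)^2}.
\end{equation}
So $\Lambda$ is increasing and strongly convex on $[1,2]$, with $\Lambda(1)=0$
and $\Lambda'(1)=1/(\lambda+1)$.

\begin{proposition}\label{prop:var}
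For $q\in[1,2]$ let $V_q=(nk^{d/2})^{1-q}e^{k\Lambda(q)}$.
\begin{enumerate}
\item[(a)] $\tau\lesssim V_q$. If $1<q<2$, then also
$\tau\lesssim\bigl(\frac1{q-1}+\frac1{2-q}\bigr)k^{-1/2}V_q$.
\item[(b)] If $k\ge C$ and $e^{k\Lambda'(2)}\lesssim nk^{d/2}$, then
$v\gtrsim V_2$.
\item[(c)] If $k\ge C$ and $e^{k\Lambda'(q)}\asymp nk^{d/2}$, then
$v\gtrsim k^{-1/2}V_q$.
\end{enumerate}
The constants are uniform in $q$.
\end{proposition}

\begin{proof}
Take $\theta=a/q$, so that $(1+a)/(1+\theta)=e^{\Lambda(q)/q}$. Set
\[
\Omega(r)=\frac{e^{k\Lambda(q)/q+\theta r}}{nk^{d/2}} .
\]
By \eqref{tilt} and the definition of $V_q$,
\begin{equation}\label{ids}
W^\circ/n=\theta^{-d}k^{d/2}g(T)\,\Omega(\|T\|),\qquad
nk^{d/2}e^{-ar}=V_q\,\Omega(r)^{-q}.
\end{equation}
Lemma \ref{lem:tilt}(i) gives $W^\circ/n\lesssim\Omega(\|T\|)$. We use this
inside the minimum in \eqref{model} and obtain
\begin{align*}
\tau&\lesssim\int nk^{d/2}e^{-a\|t\|}\,\Omega(\|t\|)
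\min\{1,\Omega(\|t\|)\}\,g(t)\,dt\\
&=V_q\,\E\min\bigl\{\Omega(\|Z\|)^{1-q},\Omega(\|Z\|)^{2-q}\bigr\}.
\end{align*}
The function $\min\{\Omega^{1-q},\Omega^{2-q}\}$ is at most $1$. For $1<q<2$ its
integral over $\mathbb R$ is $\theta^{-1}(\frac1{q-1}+\frac1{2-q})$. Together
with the bound on the density of $\|Z\|$, this proves (a).

Next let $r_i=k/(1+\theta)-i$ for the integers $0\le i\le\sqrt k$. The
corresponding sets in Lemma \ref{lem:tilt}(ii) are disjoint. The $i$-th one
contains $T$ with probability $\gtrsim k^{(d-1)/2}e^{-ar_i}$, and on it
$W^\circ/n\gtrsim\Omega(r_i)$. By \eqref{model} and \eqref{ids},
\[
v\gtrsim k^{-1/2}V_q\sum_{0\le i\le\sqrt k}
\Omega(r_i)^{-q}\min\{1,\Omega(r_i)\}^2 .
\]
By \eqref{der}, $\Omega(r_0)=e^{k\Lambda'(q)}/(nk^{d/2})$. In case (b), with
$q=2$, every term of the sum is $\gtrsim1$. In case (c) the first term is
$\gtrsim1$.
\end{proof}

\begin{proposition}\label{prop:deep}
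Fix $\eta\in(0,1)$. For large $n$ and all $k\ge(\lambda+1)\log n$, we have
$R\gtrsim n^{-\eta}(\log n)^{1-d}$, with constants that may depend on $\eta$.
\end{proposition}

\begin{proof}
Let $u=\lambda\log n$, so that $ne^{-au}=1$, $(1+a)u\le k$ and $u\le2k/3$. Write
$\pi_k(r)=e^{-r}r^k/k!$. We apply Lemma \ref{lem:deep} with
\[
Q=x+\delta\,(0,n^{-1/d}]^d,\qquad
B=\Bigl\{z:\ \prod_j|z_j-x_j|\le n^{\eta-1}\Bigr\}.
\]
Here $n\PP(X\in Q)\gtrsim1$ and $n\PP(X\in B)\lesssim n^\eta(\log n)^{d-1}$.

Let $l$ be a most likely value of $N$, so that $\PP(N=l)\ge(k+1)^{-d}$. By
\eqref{Phi},
\[
F(u/d,\dots,u/d)\ge\PP(N=l)\prod_j\pi_{l_j}(u/d)=\PP(N=l)^2\,\pi_k(u).
\]
By \eqref{sand} we may therefore take $s=2^{-d}(k+1)^{-2d}\pi_k(u)$.

If $\|t\|=r\le u$, then $F(t)\le\PP(\|S\|\le r)=\sum_{i\ge k}\pi_i(r)\le3\pi_k(r)$.
The function $e^{-ar}\pi_k(r)$ increases on $[0,u]$. Hence
\begin{align*}
n\E[K(X)\one_{X\notin B}]
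&\lesssim n\int_0^{(1-\eta)u}r^{d-1}e^{-ar}\pi_k(r)\,dr\\
&\le u^de^{(1+a)\eta u}(1-\eta)^k\pi_k(u)
\le k^d\bigl(e^\eta(1-\eta)\bigr)^k\pi_k(u).
\end{align*}
Since $e^\eta(1-\eta)<1$, this is $o(s)$ as $k\to\infty$. So Lemma
\ref{lem:deep} applies for large $n$ and gives the claim.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:un} and \ref{thm:ex}]
\emph{The exponent.} The derivative of $(q-1)/(b+\Lambda(q))$ has the sign of
$b+\Lambda(q)-(q-1)\Lambda'(q)$. This expression equals $b>0$ at $q=1$ and is
strictly decreasing. So the maximizer $p\in(1,2]$ is unique, and
\begin{equation}\label{crit}
b+\Lambda(p)=(p-1)\Lambda'(p)\qquad\text{if }p<2 .
\end{equation}
Moreover, $p=2$ exactly when
\[
b\ge\Lambda'(2)-\Lambda(2)
=\frac1{2\lambda+1}-\log\frac{2\lambda+2}{2\lambda+1}.
\]
The number $b$ decreases with $d$. For $\lambda=1$ the right side is
$0.0456\ldots$, while $b=0.0481\ldots$ at $d=14$ and $b=0.0449\ldots$ at $d=15$.
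For $\lambda=2$ it is $0.0176\ldots$, while $b=0.0179\ldots$ at $d=28$ and
$b=0.0173\ldots$ at $d=29$. This gives the stated thresholds and shows that
equality never occurs. As $d\to\infty$, we have $db\to2/(\lambda+2)$, and
$\alpha/b$ increases to $\sup_{1<q\le2}(q-1)/\Lambda(q)=\lambda+1$. Hence
$d\alpha\to2(\lambda+1)/(\lambda+2)$.

\emph{The upper bound.} Let $n$ be large and put $\ell=\log(n(\log n)^{d/2})$.
Let $\chi=0$ if $p=2$ and $\chi=1$ if $p<2$. The claimed rate is $e^{-bk_*}$, and
\eqref{kstar} can be written in either of the forms
\begin{equation}\label{bal}
k_*=\frac{(p-1)\ell+\frac\chi2\log\log n}{b+\Lambda(p)},\qquad
e^{-bk_*}=\frac{e^{k_*\Lambda(p)-(p-1)\ell}}{(\log n)^{\chi/2}} .
\end{equation}
When $k\asymp\log n$ we have $nk^{d/2}\asymp e^\ell$, so
$V_q\asymp e^{k\Lambda(q)-(q-1)\ell}$. At $k=\lceil k_*\rceil$, Lemma
\ref{lem:up}, \eqref{model} and Proposition \ref{prop:var}(a) with $q=p$ now give
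$R\lesssim e^{-bk_*}$.

\emph{The lower bound for $k\le k_*$.} Here $\beta\gtrsim e^{-bk_*/2}$, whereas
\[
\tau\lesssim n^{1-p}e^{k_*\Lambda(p)}\le(\log n)^Ce^{-bk_*}.
\]
So $\tau\le\beta/2$ for large $n$, and Lemma \ref{lem:low} gives
$R\gtrsim e^{-bk_*}$.

\emph{The lower bound for $k_*\le k\le(\lambda+1)\ell$.} For real $k$ define the
nondecreasing function
\[
H(k)=\min_{1\le q\le2}\bigl\{k\Lambda(q)-(q-1)\ell\bigr\},
\]
and let $k_1=\ell/\Lambda'(2)$. If $k\le k_1$, the minimum is at $q=2$ and
Proposition \ref{prop:var}(b) applies. If $k_1\le k\le(\lambda+1)\ell$, the
minimum is at the solution of $k\Lambda'(q)=\ell$ and Proposition
\ref{prop:var}(c) applies. In the present range of depths, Lemma \ref{lem:low}
therefore gives
\begin{equation}\label{lowH}
R\gtrsim\ell^{-1/2}e^{H(k)}\ \text{ always},\qquad
R\gtrsim e^{H(k)}\ \text{ if }k\le k_1 .
\end{equation}

Suppose that $p=2$. Then $b+\Lambda(2)>\Lambda'(2)$, so $k_1-k_*\gtrsim\ell$ and
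$H(k_*)=-bk_*$. For $k\le k_1$, the second bound in \eqref{lowH} gives
$R\gtrsim e^{-bk_*}$. For $k>k_1$ the first bound suffices, because
$H(k)\ge H(k_1)\ge-bk_*+c\ell$.

Suppose that $p<2$, and let $h(q)=k_*\Lambda(q)-(q-1)\ell$. By \eqref{crit} and
\eqref{bal}, $h'(p)=\log\log n/(2(p-1))$. By \eqref{der}, $h''\gtrsim\ell$ on
$[1,2]$. Thus
\[
H(k)\ge H(k_*)\ge h(p)-C(\log\log n)^2/\ell\ge h(p)-C .
\]
Now \eqref{lowH} and \eqref{bal} give
$R\gtrsim\ell^{-1/2}e^{h(p)}\asymp e^{-bk_*}$.

\emph{The lower bound for $k\ge(\lambda+1)\ell$.} Apply Proposition
\ref{prop:deep} with $\eta=\alpha/2$.
\end{proof}

\section{Comparison of the rates}\label{sec:comp}

Since $b_0>1/d$ and $b_1>2/(3d)$, in every dimension
\[
\alpha_0>\frac1{1+d\log2},\qquad
\alpha_1\ge\frac{b_1}{b_1+\log\frac{16}9}>\frac{b_1}{b_1+\log2}
>\frac1{1+\frac32d\log2}.
\]
The table lists the exponents of $1/n$, rounded to four decimals.

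\begin{center}
\begin{tabular}{l|ccccc}
$d$ & 1 & 2 & 5 & 10 & 100\\ \hline
Centered, \cite{IA} & 0.5906 & 0.4191 & 0.2239 & 0.1261 & 0.0142\\
Centered, Theorem \ref{thm:cen} & 0.6667 & 0.4536 & 0.2331 & 0.1289 & 0.0143\\ \hline
Uniform, \cite{IA} & 0.4903 & 0.3247 & 0.1613 & 0.0877 & 0.0095\\
Uniform, Theorem \ref{thm:un} & 0.5850 & 0.3879 & 0.1934 & 0.1054 & 0.0121\\
Exact uniform, Theorem \ref{thm:ex} & 0.6121 & 0.4228 & 0.2196 & 0.1219 & 0.0138\\ \hline
Minimax & 0.6667 & 0.5000 & 0.2857 & 0.1667 & 0.0196
\end{tabular}
\end{center}

As $d\to\infty$, we have $d\alpha_0\to1/\log2<3/2$. So in all sufficiently large
dimensions the exact uniform KeRF is polynomially faster than the centered KeRF
at interior points. At the corner $x=0$ the two uniform estimators coincide, and
the rate is that of Theorem \ref{thm:un}.

Neither uniform estimator is minimax in any dimension. Indeed, convexity gives
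$\Lambda_\lambda(q)\ge(q-1)/(\lambda+1)$ and
$db_\lambda\le2\log\frac{\lambda+2}{\lambda+1}<\frac2{\lambda+1}$, whence
$\alpha_\lambda<2/(d+2)$. Similarly $db_0\le2\log2$, with equality only for
$d=1$. So the centered KeRF is minimax exactly when $d=1$.

We turn to trees with about $n$ leaves, the threshold of the mean interpolation
regime of \cite{ABS}.

\begin{corollary}\label{cor:int}
Let $n\ge3$ and $|k-\log_2n|\le1$. For $x$ as in Theorems
\ref{thm:cen}--\ref{thm:ex} respectively,
\begin{align*}
R^{Cen}_{n,k}(x)&\asymp(\log n)^{-(d-1)/2},\\
R^{Un}_{n,k}(x)&\asymp n^{-b_1/\log2}+n^{-\log_2(9/8)}(\log n)^{-d/2},\\
R^{Ex}_{n,k}(x)&\asymp n^{-b_2/\log2}+n^{-\log_2(25/18)}(\log n)^{-d/2}.
\end{align*}
\end{corollary}

\begin{proof}
The first line is a case of \eqref{cen}. For the others,
$\Lambda_\lambda'(2)\le\log\frac43+\frac13<\log2$. Proposition
\ref{prop:var}(a) and (b) then give $v\asymp\tau\asymp V_2$ for large $n$, and
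Lemma \ref{lem:low} gives $R\asymp e^{-b_\lambda k}+V_2$.
\end{proof}

The first line removes the iterated logarithms from \cite[Theorem 4]{IA2} and
shows that nothing more can be gained. The second settles the question in
\cite{IA} at this depth: the uniform KeRF converges, and unlike the centered one
it does so at a polynomial rate.

\section{Analysis of the kernel}

It remains to compute $K^{Ex}_k$ and to verify \eqref{sand} for it. For distinct
$x,z\in(0,1)$ and $\phi\in[0,\pi]$, let
\[
\rho(x,z,\phi)=x+z-2xz-2\sqrt{x(1-x)z(1-z)}\,\cos\phi .
\]

\begin{theorem}\label{thm:ker}
We have $(x-z)^2\le\rho(x,z,\phi)\le1$, and
\[
\mu_{x,z}(d\phi)=\frac{|x-z|}{\pi\,\rho(x,z,\phi)}\,d\phi
\]
is a probability measure on $[0,\pi]$. If $x,z\in(0,1)^d$ and $x_j\ne z_j$ for
all $j$, then
\begin{equation}\label{ker}
K^{Ex}_k(x,z)=\int_{[0,\pi]^d}
\Phi_k\bigl(\rho(x_1,z_1,\phi_1),\dots,\rho(x_d,z_d,\phi_d)\bigr)
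\prod_{j=1}^d\mu_{x_j,z_j}(d\phi_j).
\end{equation}
\end{theorem}

The proof counts records, a standard method for random binary search trees
\cite{Dev}. Approximate mixed Poisson laws for depths in such trees appear in
\cite{GS}. The law that we need is exactly mixed Poisson.

\begin{proof}
Let first $d=1$ and, by symmetry, $x<z$. Put $h=z-x$, $s_+=\sqrt{z(1-x)}$ and
$s_-=\sqrt{x(1-z)}$. Then $h=s_+^2-s_-^2$ and $\rho=|s_+-s_-e^{i\phi}|^2$. The
Cauchy--Schwarz inequality gives $s_++s_-\le1$, so
\[
h^2\le(s_+-s_-)^2\le\rho\le(s_++s_-)^2\le1 .
\]

Generate the successive cuts of the cell containing $x$ by drawing independent
uniform points in $[0,1]$ and discarding those outside the current cell. Let $G$
be the number of cuts made before the first point falls in $(x,z)$. The points
$x$ and $z$ share a cell after $l$ cuts exactly when $G\ge l$.

With probability $h\binom{i+j}ix^i(1-z)^j$, the first point in $(x,z)$ is preceded
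by exactly $i$ points in $[0,x)$ and $j$ points in $(z,1]$. The cuts among these
are the upper records of the first group and the lower records of the second.
Given $i$ and $j$, the two record counts are independent. The number of records
among $i$ points has generating function $(w)_i/i!$, where
$(w)_i=w(w+1)\cdots(w+i-1)$. Thus, for $0<w\le1$,
\[
\E w^G=h\sum_{i,j\ge0}\binom{i+j}i\frac{(w)_i}{i!}\frac{(w)_j}{j!}\,x^i(1-z)^j .
\]
We insert the identities
\[
\binom{i+j}i=\sum_{r\ge0}\binom ir\binom jr,\qquad
\sum_{i\ge0}\binom ir\frac{(w)_i}{i!}\,y^i
=\frac{(w)_r}{r!}\,\frac{y^r}{(1-y)^{w+r}},
\]
and then apply Parseval's formula to $(1-(s_-/s_+)e^{i\phi})^{-w}$. This gives
\[
\E w^G=h\,s_+^{-2w}\sum_{r\ge0}\Bigl(\frac{(w)_r}{r!}\Bigr)^2
\Bigl(\frac{s_-}{s_+}\Bigr)^{2r}
=\frac h\pi\int_0^\pi\rho^{-w}\,d\phi=\int\rho^{1-w}\,d\mu_{x,z}.
\]
Taking $w=1$ shows that $\mu_{x,z}$ has mass one. The function
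$w\mapsto\rho^{1-w}$ generates the Poisson law with mean $-\log\rho\ge0$. Hence
\begin{equation}\label{mixed}
\PP(G\ge l)=\int\PP\bigl(\mathrm{Poisson}(-\log\rho)\ge l\bigr)\,d\mu_{x,z}.
\end{equation}

In dimension $d$, condition on $N=l$. The sides of the cell containing $x$ are
then independent, and the $j$-th is a one-dimensional cell after $l_j$ cuts.
Multiplying \eqref{mixed} over the coordinates, averaging over $N$ and using
\eqref{Phi}, we obtain \eqref{ker}.
\end{proof}

\begin{corollary}\label{cor:sand}
If $x\in[\kappa,1-\kappa]^d$, then $K^{Ex}_k(x,\cdot)$ satisfies \eqref{sand}
with $\lambda=2$ and $\delta=(\kappa,\dots,\kappa)$.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{ker}, from $\rho\ge(x_j-z_j)^2$ and from the
monotonicity of $\Phi_k$.

For the lower bound, work in one coordinate with the notation above. Define
$\phi_0\in(0,\pi)$ by $\cos\phi_0=2s_+s_-/(s_+^2+s_-^2)$, that is,
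$\tan(\phi_0/2)=(s_+-s_-)/(s_++s_-)$. Then
\[
\mu_{x,z}([0,\phi_0])=\frac2\pi\arctan\Bigl(\frac{s_++s_-}{s_+-s_-}
\tan\frac{\phi_0}2\Bigr)=\frac12 .
\]
On $[0,\phi_0]$ we have $\rho\le h^2/(s_+^2+s_-^2)\le h^2/\kappa$, because
$z(1-x)+x(1-z)\ge\kappa$. If $z=x+\kappa y$ with $0<y<1$, this gives
$\rho\le y^2$. Restricting \eqref{ker} to the product of these $d$ intervals
proves the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} S. Arlot and R. Genuer, Analysis of purely random forests bias,
arXiv:1407.3939, 2014.

\bibitem{ABS} L. Arnould, C. Boyer and E. Scornet, Is interpolation benign for
random forest regression?, \emph{AISTATS}, PMLR 206, 2023.

\bibitem{BRR} R. R. Bahadur and R. Ranga Rao, On deviations of the sample mean,
\emph{Ann. Math. Statist.} 31 (1960), 1015--1027.

\bibitem{BBM} G. Ben Arous, L. V. Bogachev and S. A. Molchanov, Limit theorems
for sums of random exponentials, \emph{Probab. Theory Related Fields} 132 (2005),
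579--612.

\bibitem{BPS} J. Bettinger, F. Portier and A. Saumard, Pointwise convergence of
purely random partition estimators: from random trees to prototype rules,
arXiv:2608.08360, 2026.

\bibitem{Bia} G. Biau, Analysis of a random forests model,
\emph{J. Mach. Learn. Res.} 13 (2012), 1063--1095.

\bibitem{BDL} G. Biau, L. Devroye and G. Lugosi, Consistency of random forests
and other averaging classifiers, \emph{J. Mach. Learn. Res.} 9 (2008),
2015--2033.

\bibitem{BR} L. Breiman, Random forests, \emph{Mach. Learn.} 45 (2001), 5--32.

\bibitem{Dev} L. Devroye, Applications of the theory of records in the study of
random trees, \emph{Acta Inform.} 26 (1988), 123--130.

\bibitem{Ess} C. G. Esseen, On the concentration function of a sum of independent
random variables, \emph{Z. Wahrsch. Verw. Gebiete} 9 (1968), 290--308.

\bibitem{GS} R. Gr\"ubel and N. Stefanoski, Mixed Poisson approximation of node
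depth distributions in random binary search trees, \emph{Ann. Appl. Probab.} 15
(2005), 279--297.

\bibitem{IA} I. Iakovidis and N. Arcozzi, Improved convergence rates for some
kernel random forest algorithms, \emph{Math. Eng.} 6 (2024), 305--338.
Numbering follows arXiv:2310.06760.

\bibitem{IA2} I. Iakovidis and N. Arcozzi, A simplified directional KeRF
algorithm, arXiv:2407.04042, version of March 2025.

\bibitem{Klu} J. M. Klusowski, Sharp analysis of a simple model for random
forests, \emph{AISTATS}, PMLR 130, 2021.

\bibitem{Mah} N. Mahler, Refit or average? Joint and separate ridge fits on the
same randomly grown trees, arXiv:2612.48316, 2026.

\bibitem{MGS} J. Mourtada, S. Ga\"iffas and E. Scornet, Minimax optimal rates for
Mondrian trees and forests, \emph{Ann. Statist.} 48 (2020), 2253--2276.

\bibitem{NRT} N. Neumeyer, J. Rabe and M. Trabs, Asymptotic confidence bands for
centered purely random forests, arXiv:2511.13199, 2025.

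\bibitem{S} E. Scornet, Random forests and kernel methods,
\emph{IEEE Trans. Inform. Theory} 62 (2016), 1485--1500.

\bibitem{Sto} C. J. Stone, Optimal rates of convergence for nonparametric
estimators, \emph{Ann. Statist.} 8 (1980), 1348--1360.

\end{thebibliography}

\end{document}
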